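# Likelihood Equivalence and the Growth Rates of Gaussian Random Recurrences of Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine all Lyapunov exponents of a linear recurrence of arbitrary order whose coefficients are independent standard Gaussian variables, real or complex. In the complex case, each positive exponent is a ratio of Hankel determinants of zeta values, and the largest is $\zeta(w+1)/(2\zeta(w))$ for order $w\ge2$. The method constructs a stationary measure for several solutions of the recurrence, which can be viewed as cases sampled from a Gaussian Bayesian network. We obtain the exact growth rate of the condition number of a banded triangular Gaussian matrix, and the exact stationarity boundary for a family of ARCH models of every order. We also show that, for large order, the complex spectrum follows the inverse Langevin function.

## 1 Introduction

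A random recurrence is a linear difference equation whose coefficients are drawn afresh at each step. Such recurrences govern the conditioning of triangular systems and the stability of time series with random coefficients. Their solutions grow or decay at deterministic exponential rates, which can seldom be computed. In this paper, we compute all the rates for

$$g_{t0}x_t+g_{t1}x_{t-1}+\cdots+g_{tw}x_{t-w}=0, \tag{1}$$

where the $g_{tj}$ are independent standard Gaussian variables and the order $w$ is arbitrary.

Let $A_t$ be the matrix that maps the *window* $(x_{t-w},\ldots,x_{t-1})$ to $(x_{t-w+1},\ldots,x_t)$. The *Lyapunov exponents* $\lambda_1\ge\cdots\ge\lambda_w$ are the almost sure exponential growth rates of the singular values of $A_t\cdots A_1$. We write $\Lambda_k=\lambda_1+\cdots+\lambda_k$. For a square matrix, $|\cdot|$ denotes the determinant.

Viswanath and Trefethen (1998) solved the version of Equation 1 in which $x_t$ depends on its entire past. They showed that the $N$th root of the condition number of an $N\times N$ real triangular Gaussian matrix tends to 2. In that version, the norm of the past is multiplied by an independent factor at each step. For finite $w$ this property fails, because the oldest term leaves the window.

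Other exact results do not cover Equation 1 for general $w$. Newman (1986) and Forrester (2013) treat full Gaussian matrices, using a rotation invariance that $A_t$ lacks. Shapiro (2023) applies Newman's formula to band matrices made of full blocks, whereas the blocks of Equation 1 are triangular. Viswanath (2000) and Marklof et al. (2008) solve particular recurrences of order two, and Wright and Trefethen (2001) treat several Gaussian ones numerically. The closest result is the beta-hypergeometric law of Asci et al. (2008), extended by Letac and Piccioni (2012). It gives the stationary distribution of $|x_t/x_{t-1}|$ when $w=2$. To our knowledge, no nonzero exponent of Equation 1 has been computed for any $w\ge3$. The recent work of Drogin (2025) and Grabsch (2026) concerns self-adjoint operators, which we do not consider.

Our approach has a parallel in Heckerman and Geiger (1995). They show that, with independent parameters derived from one Wishart prior, the marginal likelihood of a variable given its parents is a ratio of two values of a single set function. Reversing a covered arc therefore leaves the likelihood unchanged, a property they call *likelihood equivalence*. For a recurrence, this means that the oldest variable in a window can be integrated out as easily as the newest. We combine the corresponding Student integral with matrix inversion to construct a stationary measure for $k$ solutions at once.

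Time reversal plays a related role for walks in Dirichlet environments (Sabot and Tournier, 2017). Our device of carrying along a cumulative sum is familiar from identities of Dufresne and Matsumoto–Yor type (e.g., Arista et al., 2024).

## 2 Examples

We apply the results to two models. In the first, $L_N$ is an $N\times N$ lower triangular matrix with independent standard Gaussian entries on the main diagonal and the first $w$ subdiagonals, and zeros elsewhere. The matrices $L_N$ are nested. Below the diagonal, each column of $L_N^{-1}$ solves Equation 1. We ask how fast the condition number $\|L_N\|\,\|L_N^{-1}\|$ grows.

The second is the ARCH model

$$x_t=\eta_t\Big(\omega+\nu^{-1}\sum_{j=1}^w r^jx_{t-j}^2\Big)^{1/2}, \tag{2}$$

where $\omega,r>0$ and the $\eta_t$ are independent Student variables with $\nu>2$ degrees of freedom. Bougerol and Picard (1992) show that a strictly stationary solution exists if and only if the linear recurrence for $x_t^2$, with $\omega$ set to zero, has a negative top exponent. We ask for which $r$ this happens.

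## 3 Assumptions and Likelihood Equivalence

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and set $a=1/2$ or $a=1$, respectively. Fix an *effective sample size* $\nu>0$ and put $b=a\nu$. We study

$$x_t=(g_{t1}x_{t-1}+\cdots+g_{tw}x_{t-w})/h_t. \tag{3}$$

**Assumption 1 (Parameter Independence)** *The variables $g_{tj}$ and $h_t$ are mutually independent.*

**Assumption 2 (Normal–Gamma Coefficients)** *Each $g_{tj}$ has density $\pi^{-a}e^{-|g|^2}$ on $\mathbb F$. Each $h_t$ is positive, and $h_t^2$ is gamma distributed with shape $b$ and scale one.*

When $\nu=1$, Equations 1 and 3 give the same law for $A_t$. In that case, reading Equation 1 backward shows that $A_t^{-1}$, with its coordinates reversed, has the law of $A_t$. Hence

$$\lambda_k=-\lambda_{w+1-k}\qquad(\nu=1). \tag{4}$$

Now take $k\le w$ solutions with the same coefficients, and collect their values at time $t$ in $\mathbf x_t\in\mathbb F^k$. The variables $\log\|A_t^{\pm1}\|$ are integrable. By Oseledets' theorem, if the initial window has a density and is independent of the coefficients, then

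$$\frac1t\log\Big|\sum_{j=t-w+1}^{t}\mathbf x_j\mathbf x_j^*\Big|\to2\Lambda_k\quad\text{almost surely.} \tag{5}$$

Indeed, the initial windows with slower growth lie in a proper algebraic subset.

Equation 3 is a Bayesian network in which each variable has its $w$ predecessors as parents, and the $k$ solutions are $k$ cases. In the real case, our assumptions describe the Heckerman–Geiger prior with zero means and prior matrix $\epsilon I$, in the noiseless limit $\epsilon\to0$. Their ratio formula, with the correction of Kuipers et al. (2014), takes the following form. Put

$$p=b+a(k-1).$$

**Theorem 1** *Suppose $S=\sum_{j=t-w}^{t-1}\mathbf x_j\mathbf x_j^*$ is positive definite. Given the past, $\mathbf x_t$ has density*

$$c\,\frac{|S+\mathbf x\mathbf x^*|^{-p-a}}{|S|^{-p}},$$

*where $c$ depends only on $a,b,k$. In particular, for every $S>0$,*

$$c\int(1+\mathbf x^*S^{-1}\mathbf x)^{-p-a}\,d\mathbf x=|S|^a. \tag{6}$$

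**Proof:** Given also $h_t=h$, the density is $\pi^{-ak}h^{2ak}|S|^{-a}\exp(-h^2\mathbf x^*S^{-1}\mathbf x)$. Integrating over $h^2$ gives $c|S|^{-a}(1+\mathbf x^*S^{-1}\mathbf x)^{-b-ak}$. Finally, $b+ak=p+a$ and $|S+\mathbf x\mathbf x^*|=|S|(1+\mathbf x^*S^{-1}\mathbf x)$. □

If a window is given the weight $|S|^{-p}$, then the window and its successor together receive the weight $c\,|\sum_{j=t-w}^t\mathbf x_j\mathbf x_j^*|^{-p-a}$. This is symmetric in all $w+1$ variables, which is likelihood equivalence. Integrating out the oldest variable shows that the weight $|S|^{-p}$ is stationary. For $k=1$ and with noise, this is the usual construction of Student autoregressions (e.g., Pitt and Walker, 2006).

To compute exponents, however, we need a measure that is also invariant under a change of basis among the $k$ solutions. In general this one is not.

## 4 The Construction of a Stationary Measure

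We obtain both kinds of invariance by applying Equation 6 after a matrix inversion.

**Theorem 2** *For positive definite $k\times k$ matrices $S$ and $T$,*

$$c\int_{\mathbf x\mathbf x^*<T}|T-\mathbf x\mathbf x^*|^{b-1}\,|S+\mathbf x\mathbf x^*|^{-p-a}\,d\mathbf x=|T|^{b-1+a}\,|S|^{-p}\,|T+S|^{-a}.$$

**Proof:** The left side equals

$$|T|^{b-1}|S|^{-p-a}\,c\int(1-\mathbf x^*T^{-1}\mathbf x)^{b-1}(1+\mathbf x^*S^{-1}\mathbf x)^{-p-a}\,d\mathbf x.$$

Substitute $\mathbf x=\mathbf v/\sqrt q$, where $q=1+\mathbf v^*T^{-1}\mathbf v$ and $\mathbf v$ ranges over $\mathbb F^k$. (Then $(T-\mathbf x\mathbf x^*)^{-1}=T^{-1}+T^{-1}\mathbf v\mathbf v^*T^{-1}$.) The Jacobian is $q^{-ak-1}$, and the two brackets become $1/q$ and $(1+\mathbf v^*(T^{-1}+S^{-1})\mathbf v)/q$. The total power of $q$ is

$$-(b-1)+(p+a)-(ak+1)=0.$$

By Equation 6, $c$ times the integral is $|T^{-1}+S^{-1}|^{-a}=|T|^a|S|^a|T+S|^{-a}$. □

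We enlarge the window by a positive definite matrix $T_0$, which stands for the scatter of everything that has left it. A *state* is $(T_0,\mathbf x_1,\ldots,\mathbf x_w)$, and we write

$$T_j=T_0+\mathbf x_1\mathbf x_1^*+\cdots+\mathbf x_j\mathbf x_j^*.$$

One step of the recurrence leads to the state $(T_1,\mathbf x_2,\ldots,\mathbf x_{w+1})$. A matrix $H\in GL_k(\mathbb F)$ acts by $\mathbf x_j\mapsto H\mathbf x_j$ and $T_j\mapsto HT_jH^*$. This action commutes with the step.

**Theorem 3** *The measure*

$$\Pi=|T_0|^{b-1}\,|T_w-T_0|^{-p}\prod_{j=1}^w|T_j|^{-a}\;dT_0\,d\mathbf x_1\cdots d\mathbf x_w$$

*is preserved by the step and by $GL_k(\mathbb F)$.*

**Proof:** By Theorem 1, the joint measure of a state and $\mathbf x_{w+1}$ has density

$$c\,|T_0|^{b-1}\,|T_{w+1}-T_0|^{-p-a}\prod_{j=1}^w|T_j|^{-a}. \tag{7}$$

Replace the variable $T_0$ by $T_1$, a change with Jacobian one. Integrate out $\mathbf x_1$ by Theorem 2, with $T=T_1$ and $S=T_{w+1}-T_1$. The result is $|T_1|^{b-1}|T_{w+1}-T_1|^{-p}\prod_{j=2}^{w+1}|T_j|^{-a}$, as required.

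Under $H$, the elements $dT_0$ and $d\mathbf x_j$ are multiplied by $|HH^*|^{a(k-1)+1}$ and $|HH^*|^a$. The total power of $|HH^*|$ is therefore $(b-1)-p-aw+a(k-1)+1+aw=0$. □

## 5 Computation of the Lyapunov Exponents

For integers $\kappa_1\ge\cdots\ge\kappa_k\ge0$, put $\ell_i=\kappa_i+a(k-i)$ and

$$C_\kappa=\prod_{i<j}(\ell_i-\ell_j)^{2a}\prod_{i=1}^k\frac{\Gamma(\ell_i+b)}{\Gamma(\ell_i+1)},\qquad M_\kappa=C_\kappa\prod_{i=1}^k\left(\frac{\Gamma(\ell_i+b)}{\Gamma(\ell_i+b+a)}\right)^{w}.$$

We use two standard facts about zonal polynomials (Faraut and Korányi, 1994, Chapters XI and XII). For $Y>0$ with leading principal minors $Y_0=1,Y_1,\ldots,Y_k$, let $\Delta_\kappa(Y)=\prod_i(Y_i/Y_{i-1})^{\kappa_i}$. Let $O$ be a uniformly distributed orthogonal or unitary matrix, and set $\phi_\kappa(Y)=E\,\Delta_\kappa(OYO^*)$. The first fact is that, for invertible $R$,

$$E\,\phi_\kappa(ROYO^*R^*)=\phi_\kappa(RR^*)\,\phi_\kappa(Y). \tag{8}$$

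The second is the binomial expansion

$$|I-U|^{-p}=\text{const}\cdot\sum_\kappa C_\kappa\,\phi_\kappa(U),\qquad 0<U<I. \tag{9}$$

**Theorem 4** *Let $\psi=\Gamma'/\Gamma$. If $\nu<w-2k+2$, then*

$$\Lambda_k=\frac{\sum_\kappa M_\kappa\sum_{i=1}^k\big[\psi(\ell_i+b+a)-\psi(\ell_i+b)\big]}{2\sum_\kappa M_\kappa}. \tag{10}$$

*For $\nu=1$ the condition is $k\le w/2$. Thus Equations 4 and 10 determine every exponent of Equation 1.*

**Proof:** Both sums converge, because the digamma differences are bounded and

$$M_\kappa\le\text{const}\cdot\prod_i(1+\ell_i)^{-1-a(w-2k+2-\nu)}.$$

First we change coordinates. Starting from $T_w$ and working downward, write $\mathbf x_j=T_j^{1/2}\mathbf u_j$, so that

$$T_{j-1}=T_j^{1/2}(I-\mathbf u_j\mathbf u_j^*)T_j^{1/2},\qquad\|\mathbf u_j\|<1.$$

The Jacobians cancel the factors $|T_j|^{-a}$. With $U=T_w^{-1/2}T_0T_w^{-1/2}$, we get

$$\Pi=|I-U|^{-p}\prod_{j=1}^w(1-\|\mathbf u_j\|^2)^{b-1}d\mathbf u_j\cdot|T_w|^{-1-a(k-1)}dT_w.$$

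The last factor is the invariant measure on positive definite matrices. Let $\chi$ be a probability density with respect to it, and let $\Pi_\chi=\chi(T_w)\Pi$.

Next we integrate against $\Pi_\chi$. Fix $T_w$, and take the $\mathbf u_j$ independent with density proportional to $(1-\|\mathbf u\|^2)^{b-1}$. The squared moduli of the coordinates of $\mathbf u$, together with $1-\|\mathbf u\|^2$, are Dirichlet$(a,\ldots,a,b)$. Hence the ratios of successive leading minors of $I-\mathbf u\mathbf u^*$ are independent, the $i$th being Beta$(b+a(k-i),a)$. The law of $\mathbf u$ is rotation invariant, so $w$ applications of Equation 8 give

$$E\big[|U|^s\phi_\kappa(U)\big]=\text{const}\cdot\prod_{i=1}^k\left(\frac{\Gamma(\ell_i+b+s)}{\Gamma(\ell_i+b+a+s)}\right)^w$$

for $s$ near zero. The constant does not depend on $s$, $\kappa$, or $T_w$.

Take the value and minus the derivative at $s=0$, and sum using Equation 9. All terms are positive. We find that $\Pi_\chi$ has finite mass proportional to $\sum_\kappa M_\kappa$. We also find that, after normalization, the mean of $-\log|U|=\log|T_w|-\log|T_0|$ is $2w$ times the right side of Equation 10.

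It remains to show that this mean is $2w\Lambda_k$. The group $GL_k(\mathbb F)$ is unimodular, and we can scale its Haar measure so that $\int\chi(HTH^*)\,dH=1$ for all $T>0$. Let $\Pi'$ be the invariant measure in Equation 7. For any invariant function $f\ge0$,

$$\int f\,\chi(T_w)\,d\Pi'=\iint f\,\chi(T_w)\,\chi(HT_{w+1}H^*)\,dH\,d\Pi'=\int f\,\chi(T_{w+1})\,d\Pi'.$$

The second equality follows by acting with $H^{-1}$ on the variables and integrating over $H$. Together with Theorem 3, this shows that an invariant function of the state has the same $\Pi_\chi$ integral before and after one step.

Start the recurrence from the normalized $\Pi_\chi$. The conditional expectation of an invariant function of the trajectory, given the initial state, is again invariant. Consequently, the two sequences

$$\log|T_t|-\log|T_{t-1}|\qquad\text{and}\qquad\log|T_t|-\log|T_t-T_{t-w}|$$

are stationary. Stationarity of the second, with Equation 5, gives $t^{-1}\log|T_t|\to2\Lambda_k$ in probability. The first is nonnegative and integrable, so the ergodic theorem shows that its mean is $2\Lambda_k$. □

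For example, in the real case with $\nu=1$ and $w\ge2$,

$$\lambda_1=\frac{\sum_{m\ge0}c_m^{w+1}\,[\psi(m+1)-\psi(m+\frac12)]}{2\sum_{m\ge0}c_m^{w+1}},\qquad c_m=4^{-m}\binom{2m}{m}. \tag{11}$$

In the complex case, each exponent has a determinantal form. Define

$$\zeta_\nu(s)=\sum_{\ell\ge0}\frac{\Gamma(\ell+\nu)}{\Gamma(\nu)\,\ell!}(\ell+\nu)^{-s}=\frac1{\Gamma(s)}\int_0^\infty\frac{y^{s-1}\,dy}{(e^y-1)^\nu},$$

$$D_k(s)=\det\big[\zeta_\nu(s-i-j)\big]_{i,j=0}^{k-1},\qquad D_0=1.$$

Here $\zeta_1$ is the Riemann zeta function, whose Hankel determinants were studied by Monien (2009).

**Theorem 5** *In the complex case, if $\nu<w-2k+2$, then*

$$\lambda_k=\frac{D_k(w+1)\,D_{k-1}(w-1)}{2\,D_k(w)\,D_{k-1}(w)}. \tag{12}$$

**Proof:** Give the point $m=\ell+\nu$ the weight $m^{-w}\Gamma(\ell+\nu)/(\Gamma(\nu)\,\ell!)$, and let $\langle\cdot\rangle$ denote summation against this weight. Thus $\langle m^j\rangle=\zeta_\nu(w-j)$. Let $P_0,\ldots,P_{k-1}$ be the orthonormal polynomials.

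Up to a constant, $M_\kappa$ is $\det[P_{j-1}(\ell_i+\nu)]^2$ times the product of the weights. Each digamma difference equals $1/(\ell_i+\nu)$. Expanding the determinants gives $2\Lambda_k=\sum_{j<k}\langle P_j^2/m\rangle$, and therefore

$$2\lambda_k=\langle P_{k-1}^2/m\rangle. \tag{13}$$

Let $\hat P$ be the monic multiple of $P_{k-1}$. It is orthogonal to $(\hat P(m)-\hat P(0))/m$, so $\langle\hat P^2/m\rangle=\hat P(0)\langle\hat P/m\rangle$. The determinant formula for $\hat P$ in terms of moments gives

$$\hat P(0)=(-1)^{k-1}\frac{D_{k-1}(w-1)}{D_{k-1}(w)},\qquad\langle\hat P/m\rangle=(-1)^{k-1}\frac{D_k(w+1)}{D_{k-1}(w)},\qquad\langle\hat P^2\rangle=\frac{D_k(w)}{D_{k-1}(w)}.$$

Equation 12 follows. □

We can now answer the question in our first example.

**Theorem 6** *For $w\ge2$, almost surely $(\|L_N\|\,\|L_N^{-1}\|)^{1/N}\to e^{\lambda_1}$. Here $\lambda_1$ is given by Equation 11 in the real case and equals $\zeta(w+1)/(2\zeta(w))$ in the complex case.*

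**Proof:** The largest modulus among $N$ identically distributed integrable variables is almost surely $o(N)$. Hence $\log\|L_N\|$, $\max_{t\le N}\big|\log|g_{t0}|\big|$, and $\max_{t\le N}\log\|A_t\|$ are all $o(N)$.

The first $w$ entries in the first column of $L_N^{-1}$ have a joint density and are independent of later rows. Equation 5 then gives the lower bound.

For the upper bound, entry $(i,j)$ of $L_N^{-1}$ has modulus at most $|g_{j0}|^{-1}\|A_i\cdots A_{j+1}\|$. Given $\epsilon>0$, choose $q$ with $E\log\|A_q\cdots A_1\|\le q(\lambda_1+\epsilon)$, and divide time into blocks of length $q$. Because $\lambda_1>0$, the strong law bounds the sum of the log norms over any run of blocks in $[1,N]$ by $N(\lambda_1+\epsilon)+o(N)$, uniformly over runs. The at most $2q$ remaining factors contribute $o(N)$. □

As $w\to\infty$, the rates tend to $2$ and $e^{1/2}$. These are the constants of Viswanath and Trefethen for dense triangular matrices.

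## 6 Exponents from Any Effective Sample Size

The series in Theorem 4 diverge when $\nu$ is large. Nonetheless, they determine $\Lambda_k$ for every $\nu>0$ whenever $k\le(w+1)/2$.

**Theorem 7** *Each $\Lambda_k$ is a real-analytic function of $\nu>0$.*

**Proof:** The matrices $A_t$ define a Markov chain on the $k$-dimensional subspaces of $\mathbb F^w$. Let $K_\nu$ be its transition operator on bounded measurable functions. Let $f_\nu(V)$ be the mean logarithm of the factor by which $A_1$ expands volume on $V$. The gamma density of $h^2$ is holomorphic in $\operatorname{Re}\nu>0$ as an element of $L^1$ with weight $1+|\log h|$. Therefore $K_\nu$ and $f_\nu$ are holomorphic in norm.

For real $\nu$, writing out $w$ steps of Equation 3 gives $A_w\cdots A_1=L^{-1}R$. Here $L$ is lower triangular with diagonal $(h_t)$, $R$ is upper triangular, and all their other free entries are independent Gaussians. By the LU decomposition, this product has an almost everywhere positive density on $GL_w(\mathbb F)$.

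The product of $2w$ steps has a density that is a convolution of two such densities. It is thus positive and lower semicontinuous, and so is bounded below on the compact set $\{\|A\|\le2,\ \|A^{-1}\|\le2\}$. This set is invariant under left rotations. Hence $K_\nu^{2w}(V,\cdot)$ dominates a fixed multiple of the uniform distribution.

By Doeblin's theorem, the chain has a unique stationary law $\mu_\nu$, and $1$ is a simple isolated eigenvalue of $K_\nu$. Its spectral projection $f\mapsto\mu_\nu(f)$ extends holomorphically to a neighborhood of each real $\nu$. Finally, Equation 5 and the ergodic theorem give $\Lambda_k=\mu_\nu(f_\nu)$. □

In particular, for $k\le(w+1)/2$, Equation 12 holds for all $\nu>0$ as an identity between meromorphic functions. For the top exponent, the continuation is explicit over both fields. It answers the question in our second example.

**Theorem 8** *Let $\gamma$ be the $w$-fold convolution of $(1-e^{-y})^{a-1}$ on $y>0$. For all $\nu>0$,*

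$$\lambda_1=\frac1{2w}\,\frac{\int_0^\infty y\,\gamma(y)(e^y-1)^{-b}\,dy}{\int_0^\infty\gamma(y)(e^y-1)^{-b}\,dy}. \tag{14}$$

*For $\nu\ge w$, the integrals are continued in $b$ by integrating their expansions at $y=0$ term by term, and the ratio is extended by continuity. The exponent has the sign of $w-\nu$. Equation 2 has a strictly stationary solution if and only if $r<e^{-2\lambda_1}$, where $\lambda_1$ is computed with $a=1/2$.*

**Proof:** For $k=1$, the variable $U$ in the proof of Theorem 4 is a product of $w$ independent Beta$(b,a)$ variables, and its law is weighted by $(1-U)^{-b}$. Setting $y=-\log U$ gives Equation 14 for $\nu<w$. Near zero, $\gamma(y)$ is $y^{aw-1}$ times a nonvanishing analytic function. Both integrals therefore continue meromorphically, and Theorem 7 extends the identity. At $\nu=w$ only the denominator has a pole, so $\lambda_1=0$ there.

By rotation invariance of the Gaussian coefficients,

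$$|x_t|^2=B_t\sum_{j=1}^w|x_{t-j}|^2,$$

where the $B_t$ are independent ratios of gamma variables with shapes $a$ and $b$. These decrease stochastically in $\nu$. Hence $\lambda_1$ is nonincreasing. Being analytic and nonconstant, it is strictly decreasing.

Finally, $\eta_t^2/\nu$ has the law of $B_t$ with $a=1/2$. When $\omega=0$, the variables $r^{-t}x_t^2$ of Equation 2 satisfy the displayed recurrence. The top exponent for Equation 2 is therefore $\log r+2\lambda_1$. □

## 7 From Finite to Large Order

Let $\mathcal L(\tau)=\coth\tau-1/\tau$ be the Langevin function.

**Theorem 9** *Consider Equation 1 in the complex case. Let $w\to\infty$ with $k\le w/2$ and $k/w\to y\in(0,1/2]$, and define $\tau\ge0$ by $\mathcal L(\tau)=1-2y$. Then*

$$\frac{w^2\lambda_k}{w+1-2k}\to\frac{\tau}{\mathcal L(\tau)},$$

*where the right side is $3$ for $\tau=0$. In particular, $w\lambda_k\to\tau$, and the smallest positive exponent is asymptotic to $3/w^2$ for even $w$.*

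The proof uses a cancellation of poles in the spirit of the discrete loop equations of Borodin et al. (2017). For $y=1/2$, the density $\rho$ below was found by Monien (2009) through a heuristic Coulomb-gas argument.

**Proof:** Put $n=k-1$, $\delta=w+1-2k$, and $P=P_n$. Then $f(m)=P(m)^2m^{-w}$ is a probability distribution on the positive integers. Define

$$S(\xi)=\sum_m\frac{f(m)}{m-\xi},\qquad C(\xi)=\sum_m\frac{P(m)m^{-w}}{m-\xi}.$$

Orthogonality gives $S=PC$, and Equation 13 gives $2\lambda_k=S(0)$. It suffices to prove the claim along a subsequence of any given subsequence.

*Step 1: small $m$.* For $1\le h\le n$, let $q(m)=\prod_{i\le n,\,i\ne h}(m-i)$. Orthogonality of $P$ to $q$ and the Cauchy–Schwarz inequality give

$$f(h)\,q(h)^2h^{-w}\le\sum_{m>n}m^{2n-2-w}.$$

Also, $|q(h)|=(h-1)!\,(n-h)!\ge((n-1)/2e)^{n-1}$. Hence $f(h)\le n\,(2eh/(n-1))^{2n-2}$. This is exponentially small in $w$ for $h\le(n-1)/6$.

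*Step 2: subsequential limits.* The zeros of $P$ are positive, and any two are separated by an integer. Divide them by $w$ and give each one mass $1/w$. Along a subsequence, these measures converge vaguely to $\rho(t)\,dt$, where $0\le\rho\le1$ and $\mu=\int\rho\le y$. Let

$$G(z)=\int\frac{\rho(t)\,dt}{z-t},\qquad\Phi(z)=\frac1{2z}-G(z),\qquad r_j(\xi)=\frac{P(\xi-j)}{P(\xi)}.$$

Along a further subsequence, locally uniformly off $[0,\infty)$,

$$r_j(wz)\to e^{-jG(z)},\qquad\frac{S(wz)}{S(-w)}\to s(z)=\int_{[0,\infty]}\frac{1+t}{t-z}\,\sigma(dt),$$

where $\sigma$ is a probability measure. The function $s$ has no zeros off $[0,\infty)$.

*Step 3: cancellation of poles.* For each integer $j\ge1$, set

$$Q_j(\xi)=P(\xi-j)C(\xi)-(1-j/\xi)^wP(\xi)C(\xi-j).$$

The residues at integers $m>j$ cancel, so $Q_j$ is holomorphic for $|\xi|>j$. We can also write

$$Q_j(\xi)=S(\xi)\,r_j(\xi)-(1-j/\xi)^w\,S(\xi-j)/r_j(\xi).$$

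This is bounded on large circles of half-integer radius, so $Q_j$ is holomorphic at infinity. As $\xi\to-\infty$, we have $\xi S(\xi)\to-1$, $\xi^2(S(\xi)-S(\xi-j))\to j$, and $r_j=1-jn/\xi+O(\xi^{-2})$. It follows that $\xi^2Q_j(\xi)\to-j\delta$.

With $\eta=|\operatorname{Im}\xi|$, the separation of the zeros gives

$$|r_j(\xi)|^{\pm1}\le\prod_{l=0}^n\Big(1+\frac{2j}{l+\eta}\Big)^4\le(1+w/\eta)^{8j}.$$

Thus, on compact annuli, $Q_j(wz)/S(-w)$ is bounded by a constant times a fixed power of $1/|\operatorname{Im}z|$, uniformly in $w$. The logarithm of its modulus is subharmonic, and $\log|\operatorname{Im}z|$ is locally integrable. These functions are therefore locally uniformly bounded.

By the maximum principle and Vitali's theorem, they converge on the Riemann sphere minus the origin. Off $[0,\infty]$, the limit is $2e^{-j/(2z)}s\sinh(j\Phi)$. Consequently, $E_j=s\sinh(j\Phi)$ extends holomorphically to the punctured sphere and is $O(z^{-2})$ at infinity. Moreover,

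$$\frac{\delta}{w^2S(-w)}\to-2\lim_{z\to\infty}z^2E_1(z).$$

In particular, $S(-w)\ge\text{const}/w^2$. Step 1 now shows that $\sigma$ has no mass near zero and that $S(0)/S(-w)\to s(0)$. Hence

$$\frac{\delta}{4w^2\lambda_k}\to-\lim_{z\to\infty}\frac{z^2E_1(z)}{s(0)}. \tag{15}$$

*Step 4: the support.* As $z$ increases to $0$, $\Phi(z)\to-\infty$. So $E_1\not\equiv0$, and $F=\cosh\Phi=E_2/(2E_1)$ is meromorphic and nonconstant. For every $j$, the ratio $E_j/E_1$ is a polynomial in $F$ of degree $j-1$. Therefore $F$ has no poles.

Near any $t>0$, both $F$ and $\operatorname{Im}\Phi$ are bounded, so $\Phi$ is bounded. Its limit points at $t$ from above form a connected subset of the discrete set $\cosh^{-1}F(t)$. Thus $\Phi$ has continuous boundary values $u(t)+i\pi\rho(t)$. Since $F(t)$ is real, we have $\rho=0$ where $F>1$, $\rho=1$ where $F<-1$, and $u=0$ exactly where $|F|\le1$.

If $\rho\equiv0$, then $s=E_1/\sinh(1/(2z))$ is real and analytic on $(0,\infty)$. This forces $\sigma$ to sit at infinity, so $s=1$, contradicting $E_1=O(z^{-2})$. Hence the continuous integrable function $\rho$ takes values in $(0,1)$, and the set $\{u=0\}$ contains an interval.

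On an interval where $\rho=0$, we have

$$(tu)'=\int\frac{v\,\rho(v)}{(t-v)^2}\,dv>0.$$

On an interval where $\rho=1$, we have

$$u'=-\frac1{2t^2}-\frac1t-\int_0^\infty\frac{1-\rho(v)}{(t-v)^2}\,dv<0.$$

In neither case can $u$ vanish at both ends. So $\{u=0\}$ is a single interval, with endpoints $\alpha<\beta\le\infty$.

Inside this interval, $s=E_1/\sinh\Phi$ is nonzero and purely imaginary except at isolated points. Since $s$ is real near zero, $\alpha>0$. On $(0,\alpha)$ we have $\rho=1$, because $\rho=0$ would give $u(t)\ge1/(2t)$. On $(\beta,\infty)$ we have $\rho=0$, by integrability. On both of these intervals $s$ has continuous real boundary values, so $\sigma$ puts no mass there.

If $\beta<\infty$, then $tu(t)$ increases from $0$ to $1/2-\mu$ on $(\beta,\infty)$. Thus $\Phi\sim(1/2-\mu)/z$ with $\mu<1/2$, and $E_1=O(z^{-2})$ forces $\sigma(\{\infty\})=0$.

It follows that the bounded harmonic function $\arg s$ has boundary values $0$, $\pi/2$, and $\pi$ almost everywhere on $(-\infty,\alpha)$, $(\alpha,\beta)$, and $(\beta,\infty)$, respectively. Therefore

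$$s(z)=\frac{s(0)}{R(z)},\qquad R(z)=\sqrt{(1-z/\alpha)(1-z/\beta)},$$

where $R(0)=1$ and the cut is $[\alpha,\beta]$.

*Step 5: the limit.* We claim that

$$\frac{\Phi(z)}{R(z)}=\frac1{2z}-\int_0^\alpha\frac{dt}{R(t)(z-t)}. \tag{16}$$

The two sides have the same jump across $(0,\alpha)$ and no other jump. The singularities of their difference at $0$, $\alpha$, and $\beta$ are weaker than poles. The difference vanishes at infinity, where $\Phi$ is bounded. Liouville's theorem gives Equation 16.

As $z\to-\infty$, we have $E_1/s(0)\sim\Phi/R$. The bound $E_1=O(z^{-2})$ and Equation 15 now yield

$$\int_0^\alpha\frac{dt}{R(t)}=\frac12,\qquad\frac{w^2\lambda_k}{\delta}\to\frac1{4J},\qquad\text{where }J=\int_0^\alpha\frac{t\,dt}{R(t)}. \tag{17}$$

Computing the limit of $z\Phi(z)$ from Equation 16 also gives

$$\tfrac12-\mu=J/\sqrt{\alpha\beta}. \tag{18}$$

*Step 6: the mass.* We show that $\mu=y$. Let $Y(\xi)=(1-1/\xi)^wQ_1(\xi-1)/Q_1(\xi)$. Direct substitution gives

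$$\frac{Q_2(\xi)}{Q_1(\xi)}=\frac{P(\xi-2)+P(\xi)}{P(\xi-1)}+(Y(\xi)-1)\,\frac{P(\xi)}{P(\xi-1)}.$$

The two fractions on the right are $2+n(n-1)\xi^{-2}+O(\xi^{-3})$ and $1+n\xi^{-1}+O(\xi^{-2})$. Because $J>0$, the functions $Y(wz)$ converge to $e^{-1/z}$ uniformly near infinity, where they equal one. Hence the coefficient of $z^{-2}$ in $Q_2(wz)/Q_1(wz)$ tends to $y^2-y+1/2$.

The limit of this ratio is $e^{-G}+e^{G-1/z}$, whose coefficient of $z^{-2}$ is $\mu^2-\mu+1/2$. Since $\mu\le y\le1/2$, we conclude that $\mu=y$.

If $y=1/2$, Equation 18 gives $\beta=\infty$. Equation 17 then gives $\alpha=1/4$ and $J=1/12$, so the limit is $3$.

If $y<1/2$, then $\beta<\infty$. Write $\sqrt{\alpha/\beta}=\tanh(\theta/2)$. The integrals in Equation 17 equal $\theta\sqrt{\alpha\beta}$ and $\alpha\beta(\theta\coth\theta-1)$. Hence $\sqrt{\alpha\beta}=1/(2\theta)$ and $J=\mathcal L(\theta)/(4\theta)$. Equation 18 becomes $\mathcal L(\theta)=1-2y$, so $\theta=\tau$ and $1/(4J)=\tau/\mathcal L(\tau)$. □

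## 8 Discussion

Heckerman and Geiger observe that their assumptions leave little freedom in the choice of a prior. A similar rigidity makes Equation 3 solvable, and it also limits the method. Theorem 1 needs the new variable to enter the scatter matrix with the same weight as the old ones. Geometric weights can be absorbed by rescaling, as in Equation 2, but general weights cannot. In particular, we do not solve the recurrences with leading coefficient fixed at one that Wright and Trefethen (2001) study numerically.

Two further questions remain. For $\nu\ne1$, we have determined only the exponents with $k\le(w+1)/2$. Also, Equation 10 gives the real spectrum of Equation 1 at every order, but we have proved the large-order law only in the complex case.
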